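\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\med}{med}
\newcommand{\Ex}{\mathbb{E}}

\title{Online two-sided error bounds for reduced basis variational discretizations of box constrained elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small {\bf Abstract:} We study reduced basis approximations of parametrized elliptic optimal control problems in which the control is not discretized. Ali and Hinze showed that the total error is equivalent to two residual norms, but left the offline-online decomposition open. We provide one, assuming box constraints, affine parameter dependence, and algebraically decaying singular values of the control and observation operators. After a randomized offline stage, which succeeds with high probability for all parameters at once, a deterministic online stage approximates the reduced solution and determines its error up to a prescribed relative accuracy and an absolute tolerance $\tau$. This takes $O(N^3+Nm\log^3(m/\tau))$ operations, where $N$ counts the snapshots and $m\ge N$ is determined by $\tau$ and the Kolmogorov widths of the optimal controls. The hidden constant depends on the relative accuracy and on the problem data, but not on the finite element space. For distributed control in $d$ dimensions with measurable bounds and widths $O(n^{-s})$, $s\ge\frac12+\frac2d$, the worst case dependence of the online storage on $\tau$ is optimal up to logarithms. We also prove a convergence rate for the resulting greedy procedure.}

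\section{Introduction}

Our starting point is the work of Ali and Hinze \cite{AH}, who combine reduced bases with variational discretization \cite{Hi} for the control constrained problem \eqref{P}. Their main result, \cite[Theorem~4.2]{AH}, bounds the error
\begin{equation}\label{error}
E_N(\mu):=\|u-u_N\|_U+\|y-y_N\|_Y+\|p-p_N\|_Y
\end{equation}
from above and below by weighted sums of the dual norms of the state residual and the adjoint residual. The ratio of the two bounds depends on the conditioning of the state equation, and it can be of order $1/\alpha$ for a control cost $\alpha$. Related estimates for finite elements are given in \cite{GY,KRS}. The sharpest ones we know are due to Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW2}. For a rescaled error they obtain a ratio of order $1/\sqrt\alpha$, and in the compact case they recover the ratio of the state equation under mesh refinement.

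These bounds do not come with an online evaluation. The reduced control is a nonlinear function of the reduced adjoint state, so that the reduced problem and the state residual both involve the whole fine mesh. This difficulty is pointed out in the conclusions of \cite{AH}. Bader, K\"archer, Grepl and Veroy \cite{BKGV} avoid it by reducing the control as well. They obtain online upper bounds which, to our knowledge, have not been shown to be equivalent to the error.

We show that two-sided bounds and online efficiency can be had together. We assume affine parameter dependence, box constraints, and a compactness condition which covers distributed and boundary control, see (A1)--(A3) below. Under these assumptions, Theorem~\ref{thm:main} and Corollary~\ref{cor:main} replace the estimate of \cite{AH}, for any prescribed $\varepsilon\in(0,1)$ and whenever $E_N(\mu)>0$, by
\[
(1-\varepsilon)\Delta_N(\mu)\le E_N(\mu)\le(1+\varepsilon)\Delta_N(\mu).
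\]
The estimator $\Delta_N(\mu)$ and an accurate approximation of the reduced solution are computed online, at a cost that is bounded independently of $\dim Y$. Nothing is assumed about the active sets. For distributed control in $d$ dimensions, with Kolmogorov widths $O(n^{-s})$ of the optimal controls, the cost is of order
\[
N^3+N\,E_N(\mu)^{-1/(s+\min\{1/2,\,1/d\})}
\]
up to logarithms. The value $s=0$ is always admissible. Theorem~\ref{thm:lower} shows that no two-sided estimator can work with storage bounded in terms of $N$ and the problem constants alone. For $s\ge\frac12+\frac2d$ it also shows that the above exponent is the best possible one for the storage. Finally, Theorem~\ref{thm:conv} gives for distributed control the rate $N^{-s-1/d}$ of the greedy procedure, up to the resolution of the training set.

Several of our tools are borrowed. The sampling formula in Lemma~\ref{lem:sample} is an operator version of a cubature rule of Migliorati and Nobile \cite{MN}, which adds a Monte Carlo correction to the weighted least squares method of \cite{CM}. It plays the role of empirical interpolation or quadrature \cite{BMNP,YP}. Randomized estimators with effectivity close to one were introduced for linear parametrized equations and finite parameter sets by Smetana, Zahm and Patera \cite{SZP}, see also \cite{BN}. The comparison of two reduced solutions is familiar from hierarchical estimators \cite{HORU}. In place of a saturation assumption we use a duality argument in the spirit of \cite{GKVW2,Sc}. Random signs and medians are used as in \cite{AMS}. The present work is theoretical. We neither optimize the constants nor the offline cost.

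\section{General setting}

Let $\mathcal P\subset\mathbb R^{n_{\mathcal P}}$ be compact. Let $Y\subset H^1(\Omega)$ be a finite element space on a bounded domain $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, with an inner product $(\cdot,\cdot)_Y$. Given an open set $\Omega_0\subset\Omega$, $z\in L^2(\Omega_0)$, $\alpha>0$ and $\mu\in\mathcal P$, the control problem reads
\begin{equation}\label{P}
(\mathbb P)\qquad
\begin{array}{l}
\displaystyle\min_{(u,y)\in U_{ad}\times Y}\ \tfrac12\|y-z\|_{L^2(\Omega_0)}^2+\tfrac\alpha2\|u\|_U^2\\[3mm]
\text{subject to}\quad a(y,v;\mu)=b(u,v;\mu)+f(v;\mu)\quad\forall\,v\in Y.
\end{array}
\end{equation}
We identify $Y$ with its dual and omit the subscripts of norms and inner products when the space is clear. The restriction $Y\to L^2(\Omega_0)$ is denoted by $C$, and the orthogonal projection onto a subspace $S$ by $P_S$. We make three assumptions, with constants $\beta_0,\Lambda,r>0$ and $Q\in\mathbb N$.

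\begin{itemize}
\item[(A1)] There are linear operators $A_q:Y\to Y$ and $B_q:U\to Y$, elements $f_q\in Y$, and a map $\Theta:\mathcal P\to\mathbb R^Q$ with Euclidean norm $|\Theta|\le1$, such that
\[
a(y,v;\mu)=(A_\theta y,v),\quad b(u,v;\mu)=(B_\theta u,v),\quad f(v;\mu)=(f_\theta,v)
\]
for $\theta=\Theta(\mu)$. Here $A_\theta:=\sum_{q=1}^Q\theta_qA_q$, and likewise for $B_\theta$ and $f_\theta$. Moreover, $a(v,v;\mu)\ge\beta_0\|v\|^2$ on $Y$, and each of $\sum_q\|A_q\|^2$, $\sum_q\|f_q\|^2$, $\|z\|^2$ is at most $\Lambda^2$.

\item[(A2)] $U=L^2(D,\nu)\ne\{0\}$ for a $\sigma$-finite measure $\nu$, and $U_{ad}=\{u\in U:u_a\le u\le u_b\text{ a.e.}\}$ is non-empty. The bounds are measurable and may be infinite. The projection $\Pi v=\min\{u_b,\max\{u_a,v\}\}$ onto $U_{ad}$ satisfies $\|\Pi0\|\le\Lambda$.

\item[(A3)] The singular values $\kappa_1\ge\kappa_2\ge\dots$ of the operator $Kv:=(Cv,B_1^*v,\dots,B_Q^*v)$ from $Y$ to $L^2(\Omega_0)\times U^Q$ satisfy $\kappa_k\le\Lambda k^{-r}$.
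\end{itemize}

Suppose that $\Omega$ is Lipschitz and that $\|\cdot\|_Y$ is uniformly equivalent to the $H^1$-norm. For distributed control, $(B_qu,v)=\int_\Omega w_quv$ with bounded $w_q$, Weyl's law and the min-max principle give (A3) with $r=1/d$ and a mesh independent $\Lambda$. For Neumann boundary control and $d\ge2$ one has $r=1/(2d-2)$.

Throughout, $c$ denotes positive constants which depend only on $\alpha,\beta_0,\Lambda,Q,r$. Further dependencies are shown by a subscript.

Let $e_1,e_2,\dots$ be orthonormal eigenvectors of $K^*K$ for $\kappa_1^2,\kappa_2^2,\dots$, with $e_k:=0$ for $k>\dim Y$, and let $X_k:=\spn\{e_1,\dots,e_k\}$. For $|\theta|\le1$ we have
\begin{equation}\label{tail}
\max\{\|Cv\|,\|B_\theta^*v\|\}\le\|Kv\|\le\Lambda\|v\|,\qquad \|K(I-P_{X_k})\|\le\Lambda k^{-r}.
\end{equation}
The accuracy gained by sampling will be measured by
\[
\gamma_m:=\Big(\frac1m\sum_{k=1}^mk^{-2r}\Big)^{1/2}\simeq
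\begin{cases}m^{-\min\{r,1/2\}},&r\ne1/2,\\ (\log(2m)/m)^{1/2},&r=1/2.\end{cases}
\]
This sequence decreases, and $m^{-r}\le\gamma_m\le1$. The Kolmogorov widths of a set $\mathcal F$ in a Hilbert space are $d_n(\mathcal F):=\inf_{\dim S\le n}\sup_{g\in\mathcal F}\dist(g,S)$.

\section{The reduced problem and the greedy procedure}

The online stage will round $\Theta(\mu)$. We therefore put $\beta:=\beta_0/2$ and admit all coefficient vectors in
\[
\mathcal T:=\{\theta\in\mathbb R^Q:\ |\theta|\le1,\ (A_\theta v,v)\ge\beta\|v\|^2\ \ \forall\,v\in Y\}.
\]
For fixed $\theta\in\mathcal T$ we write $A,B,f$ for $A_\theta,B_\theta,f_\theta$. For a pair $\xi=(y,p)\in Y^2$, with norm $\|\xi\|:=\|y\|+\|p\|$, we define
\begin{gather*}
\pi(p):=\Pi(-B^*p/\alpha),\\
R_y(\xi):=B\pi(p)+f-Ay,\qquad R_p(\xi):=C^*(Cy-z)-A^*p.
\end{gather*}
These maps are Lipschitz continuous with constant $c$. Since $\Pi$ is firmly nonexpansive,
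\begin{equation}\label{firm}
\alpha\|\pi(p)-\pi(p')\|^2\le-\big(B(\pi(p)-\pi(p')),p-p'\big).
\end{equation}

For a subspace $S\subset Y$, the reduced problem $(\mathbb P_S)$ arises from \eqref{P} by taking $S$ as trial and test space, while $U_{ad}$ is kept. We put $A_S:=P_SA|_S$, so that $\|A_S^{-1}\|\le1/\beta$. The optimality conditions are standard, see \cite[Theorems~2.1 and~3.1]{AH}.

\begin{theorem}
For $\theta\in\mathcal T$ there is exactly one $\xi_S=(y_S,p_S)\in S^2$ with $P_SR_y(\xi_S)=P_SR_p(\xi_S)=0$. The unique solution of $(\mathbb P_S)$ is $(u_S,y_S)$ with $u_S:=\pi(p_S)$.
\end{theorem}

We omit the index for $S=Y$ and write $\mathcal U:=\{u(\mu):\mu\in\mathcal P\}$. By $Y_N$, $N\ge1$, we denote any subspace of dimension at most $2N$, and we use the index $N$ for $S=Y_N$. The main example is produced by the following procedure from \cite{AH}, where $\Delta_N$ is an estimator for the error \eqref{error}.

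\begin{algorithm}[Greedy procedure]\label{alg:greedy}\mbox{}
\begin{enumerate}
\item Fix a finite set $S_{\rm train}\subset\mathcal P$ and $\mu^1\in S_{\rm train}$. Put $Y_1:=\spn\{y(\mu^1),p(\mu^1)\}$.
\item For $N=1,2,\dots$, let $\mu^{N+1}$ maximize $\Delta_N$ over $S_{\rm train}$, and put
\[
Y_{N+1}:=Y_N+\spn\{y(\mu^{N+1}),p(\mu^{N+1})\}.
\]
\end{enumerate}
\end{algorithm}

An \emph{online stage} is a deterministic procedure which receives $\Theta(\mu)$ and reads a \emph{table} of numbers prepared offline. Its cost is the number of exact arithmetic operations, comparisons and square roots. Elements of $Y_N$ are returned as coefficient vectors. As usual in variational discretization, a control $\pi(p')$ is represented by $p'$.

\section{A posteriori error analysis}

We begin with three lemmas. The first one is essentially known. Its proof follows that of \cite[Theorem~4.2]{AH}, and for \eqref{cea} see also \cite{GKVW1}.

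\begin{lemma}\label{lem:stab}
Let $\theta\in\mathcal T$, let $S\subset Y$ be a subspace, and let $\xi'=(y',p')\in S^2$. Put $d_y:=A_S^{-1}P_SR_y(\xi')$ and $d_p:=A_S^{-*}P_SR_p(\xi')$. Then
\begin{gather}
\|u_S-\pi(p')\|+\|y_S-y'-d_y\|+\|p_S-p'-d_p\|\le c\,(\|Kd_y\|+\|Kd_p\|),\label{compact}\\
\|u_S-\pi(p')\|+\|\xi_S-\xi'\|\le c\,(\|P_SR_y(\xi')\|+\|P_SR_p(\xi')\|),\label{stab}\\
\|u-u_S\|+\|\xi-\xi_S\|\le c\,(\dist(y,S)+\dist(p,S)).\label{cea}
\end{gather}
As functions of $\theta\in\mathcal T$, both $u_S$ and $\xi_S$ are bounded by $c$ and Lipschitz continuous with constant $c$.
\end{lemma}

\begin{proof}
\textit{(I) Proving \eqref{compact}:} Put $g:=u_S-\pi(p')$, $v:=y_S-y'-d_y$ and $w:=p_S-p'-d_p$. Then $A_Sv=P_SBg$ and $A_S^*w=P_SC^*C(v+d_y)$. Hence
\[
(Bg,w)=(Av,w)=\|Cv\|^2+(Cv,Cd_y)\ge-\tfrac14\|Cd_y\|^2,
\]
and \eqref{firm} gives
\[
\alpha\|g\|^2\le-(Bg,w+d_p)\le\tfrac14\|Cd_y\|^2+\|g\|\,\|B^*d_p\|.
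\]
This bounds $g$ as claimed. It remains to note that $\|v\|\le c\|g\|$ and $\|w\|\le c(\|v\|+\|Cd_y\|)$.

\textit{(II) Deriving the other assertions:} Estimate \eqref{stab} follows from \eqref{compact} and \eqref{tail}. For \eqref{cea} we apply \eqref{stab} to $\xi'=(P_Sy,P_Sp)$ and use that the residuals are Lipschitz continuous and vanish at $\xi$. The choice $\xi'=0$ gives the boundedness. Finally, let $\xi'$ be the solution in $S^2$ for $\theta'\in\mathcal T$. As it is bounded, its projected residuals for $\theta$ are at most $c|\theta-\theta'|$, and $\pi(p')$ changes by at most $c|\theta-\theta'|$. Now \eqref{stab} yields the Lipschitz continuity.
\end{proof}

Next we approximate $A^{-1}$ by a truncated Neumann series, compare \cite{BC}. For $\theta\in\mathcal T$, coercivity gives $\|I-\beta\Lambda^{-2}A\|\le\varrho:=(1-\beta^2/\Lambda^2)^{1/2}<1$. The operator
\[
G_n(\theta):=\beta\Lambda^{-2}\sum_{j=0}^{n-1}(I-\beta\Lambda^{-2}A_\theta)^j
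\]
is a polynomial in $\theta$ with at most $n^Q$ operator coefficients, and
\begin{equation}\label{neumann}
\|A_\theta^{-1}-G_n(\theta)\|\le\varrho^n/\beta,\qquad\|G_n(\theta)\|\le2/\beta.
\end{equation}

Let $\lambda\in(0,1)$ be a small number, to be fixed in the proof of Theorem~\ref{thm:main}. Let $n_0$ and $k_0$ be the least positive integers with $\varrho^{n_0}/\beta\le\lambda$ and $k_0^{-r}\le\lambda$. We write $G:=G_{n_0}(\theta)=\sum_\iota\theta^\iota G^{(\iota)}$ and define
\[
Z:=Y_N+\sum_\iota\big(G^{(\iota)}X_{k_0}+(G^{(\iota)})^*X_{k_0}\big).
\]
This space does not depend on $\theta$, and $\dim Z\le2N+c_\lambda$.

\begin{lemma}\label{lem:enrich}
For every $\theta\in\mathcal T$ we have
\[
\|u-u_Z\|+\|y-y_Z-GR_y(\xi_Z)\|+\|p-p_Z-G^*R_p(\xi_Z)\|\le c\lambda\|\xi-\xi_N\|.
\]
\end{lemma}

\begin{proof}
All residuals are taken at $\xi_Z$. By \eqref{cea} and $Y_N\subset Z$,
\[
\|R_y\|+\|R_p\|\le c\|\xi-\xi_Z\|\le c\|\xi-\xi_N\|.
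\]
Let $d_y:=A^{-1}R_y$ and $g\in X_{k_0}$. Since $G^*g\in Z$ and $R_y\perp Z$,
\[
(d_y,g)=(R_y,(A^{-*}-G^*)g)\le\lambda\|R_y\|\,\|g\|.
\]
Thus $\|P_{X_{k_0}}d_y\|\le\lambda\|R_y\|$, and \eqref{tail} gives $\|Kd_y\|\le c\lambda\|R_y\|$. In the same way, $Gg\in Z$ implies $\|Kd_p\|\le c\lambda\|R_p\|$ for $d_p:=A^{-*}R_p$. The claim follows from \eqref{compact} with $S=Y$ and $\xi'=\xi_Z$, together with $\|A^{-1}-G\|\le\lambda$.
\end{proof}

The third lemma replaces $B$ by an operator that reads only point values of the control. Its error is smaller than the best approximation error of the control by the factor $\gamma_m$.

\begin{lemma}\label{lem:sample}
Let $m\in\mathbb N$ and let $V\subset U$ be a subspace of dimension $n$, where $1\le n\le c_\lambda m$. There are $M\le c_\lambda m\log(2m)$, a probability density $\rho$ on $D$, random points $x_1,\dots,x_{2M}$, and random vectors $\ell_{qj}\in Y$ with the following properties. Put
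\[
\mathcal B_\theta u:=\sum_{q=1}^Q\sum_{j=1}^{2M}\theta_q\,u(x_j)\,\ell_{qj},\qquad
\|u\|_{(2)}^2:=\frac1M\sum_{j=M+1}^{2M}\frac{u(x_j)^2}{\rho(x_j)}.
\]
Then, for each fixed $u\in U$ and $|\theta|\le1$,
\begin{align}
\Ex\|\mathcal B_\theta u-B_\theta u\|^2&\le\lambda^2\gamma_m^2\dist(u,V)^2,\label{sampleB}\\
\Ex\big(\|u\|_{(2)}-\|u\|\big)^2&\le\lambda^2\|v\|^2\qquad\text{if $v\in V$ and $|u|\le|v|$ a.e.}\label{sampleU}
\end{align}
\end{lemma}

\begin{proof}
\textit{(I) Constructing the sample:} Let $k\ge m$ be the least integer with $10\Lambda^2(m/k)^{2r}\le\lambda^2$, and put
\[
M:=\big\lceil\max\{16n\log(2n),\ 2n/\lambda^2,\ 20\Lambda^2k/\lambda^2\}\big\rceil.
\]
With an orthonormal basis $\psi=(\psi_1,\dots,\psi_n)^T$ of $V$ we define
\[
\varphi:=\sum_{q=1}^Q\sum_{i=1}^k(B_q^*e_i)^2,\qquad H:=\int_D\varphi\,d\nu,\qquad\rho:=\frac{|\psi|^2}{2n}+\frac{\varphi}{2H},
\]
and $\rho:=|\psi|^2/n$ if $H=0$. Then
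\begin{equation}\label{density}
H\le\Lambda^2k\gamma_m^2,\qquad\varphi\le2H\rho,\qquad v^2\le2n\|v\|^2\rho\quad\forall\,v\in V.
\end{equation}
Let $\|\cdot\|_{(1)}$ be defined like $\|\cdot\|_{(2)}$, but with $x_1,\dots,x_M$. We draw all points independently from $\rho\,d\nu$ and condition the first $M$ of them on the event
\begin{equation}\label{event}
\|v\|^2\le2\|v\|_{(1)}^2\qquad\forall\,v\in V.
\end{equation}
To bound its probability we use the matrix Chernoff inequality \cite{Tr}. It states that, if independent positive semidefinite $n\times n$ matrices have norm at most $R$ and their expectations sum to the identity, then their sum has an eigenvalue below $1/2$ with probability at most $ne^{-1/(8R)}$. For the matrices $\psi(x_j)\psi(x_j)^T/(M\rho(x_j))$ we can take $R=2n/M$. Hence \eqref{event} has probability at least $1/2$.

Let $\mathcal Lu$ minimize $\|u-v\|_{(1)}$ over $v\in V$. With the bilinear form belonging to $\|\cdot\|_{(2)}$ we set
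\[
\mathcal B_\theta u:=B_\theta\mathcal Lu+\sum_{i=1}^k(u-\mathcal Lu,B_\theta^*e_i)_{(2)}\,e_i.
\]
This expression is linear in $\theta$ and in the point values of $u$, which defines the $\ell_{qj}$.

\textit{(II) Proving \eqref{sampleB}:} By \eqref{event},
\[
\|\mathcal Lu-P_Vu\|^2\le2\|\mathcal L(u-P_Vu)\|_{(1)}^2\le2\|u-P_Vu\|_{(1)}^2.
\]
The conditioning increases the expectation of the right-hand side by a factor of at most two. By Pythagoras' theorem, $g:=u-\mathcal Lu$ therefore satisfies $\Ex\|g\|^2\le5\dist(u,V)^2$. We have the orthogonal decomposition
\[
B_\theta u-\mathcal B_\theta u=(I-P_{X_k})B_\theta g+\sum_{i=1}^k\big[(g,B_\theta^*e_i)-(g,B_\theta^*e_i)_{(2)}\big]e_i.
\]
By \eqref{tail}, the first term has norm at most $\Lambda k^{-r}\|g\|\le\Lambda(m/k)^r\gamma_m\|g\|$. Now fix $x_1,\dots,x_M$. Each bracket has mean zero, because $B_\theta^*e_i$ vanishes where $\rho$ does. By \eqref{density}, the variances of the brackets sum to at most
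\[
\frac1M\int_{\{\rho>0\}}\frac{g^2\varphi}{\rho}\,d\nu\le\frac{2H}M\|g\|^2\le\frac{2\Lambda^2k}{M}\gamma_m^2\|g\|^2.
\]
Thus the left-hand side of \eqref{sampleB} is at most $5\Lambda^2\big((m/k)^{2r}+2k/M\big)\gamma_m^2\dist(u,V)^2$. The choice of $k$ and $M$ gives the claim.

\textit{(III) Proving \eqref{sampleU}:} By \eqref{density} we have $u^2\le2n\|v\|^2\rho$. So $\|u\|_{(2)}^2$ has mean $\|u\|^2$ and variance at most $2n\|v\|^2\|u\|^2/M\le\lambda^2\|v\|^2\|u\|^2$. The case $u=0$ is trivial, and otherwise we conclude with
\begin{equation}\label{root}
|t-t'|\le|t^2-t'^2|/t'\qquad(t\ge0,\ t'>0).\qedhere
\end{equation}
\end{proof}

We can now describe the method. Let a tolerance $\tau\in(0,\frac12]$, a subspace $W\subset U$ and an integer $m\ge\max\{N,\dim W\}$ be given. We use Lemma~\ref{lem:sample} with
\[
V:=W+\sum_qB_q^*Z+\spn\{\Pi0\},
\]
or with any one-dimensional space if this sum is trivial.

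Once the points are drawn, let $Y'$ be spanned by $Z$ and all $G^{(\iota)}\ell_{qj}$, $G^{(\iota)}f_q$, $G^{(\iota)}A_qZ$. Put $i_0:=\lceil2/\lambda^2\rceil$ and draw $g_1,\dots,g_{i_0}\in Y'$ whose coordinates in an orthonormal basis of $Y'$ are independent uniform signs. Define $|v|_{\rm sk}^2:=i_0^{-1}\sum_i(v,g_i)^2$. For $v\in Y'$, the variable $(v,g_i)^2$ has mean $\|v\|^2$ and variance at most $2\|v\|^4$. By \eqref{root}, the expectation over the signs satisfies
\begin{equation}\label{sketch}
\Ex\big(|v|_{\rm sk}-\|v\|\big)^2\le\lambda^2\|v\|^2\qquad\forall\,v\in Y'.
\end{equation}

A \emph{sample} consists of the points and the signs. Offline we draw independent samples in batches numbered $0,\dots,J$, each of odd size $L$. We also fix an orthonormal basis $(\phi_i)$ of $Z$ which extends one of $Y_N$. The symbol $\med_j$ denotes the median over the samples of batch $j$. For vectors it is taken coordinatewise in this basis. Finally, we put
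\[
\omega:=\frac{\alpha}{\alpha+\Lambda^4/\beta^2},\qquad J:=\Big\lceil\frac4\omega\log\frac1{\lambda\tau}\Big\rceil.
\]

\begin{algorithm}[Online stage]\label{alg:online}\mbox{}
\begin{enumerate}
\item Obtain $\theta$ by rounding the entries of $\Theta(\mu)$ towards zero, to multiples of the largest power of two below $\lambda\tau/\sqrt Q$. All operators below are taken at $\theta$.
\item For $S=Y_N$ and $S=Z$, factorize $A_S$, put $y^0:=0$, and compute
\begin{align*}
p^j&:=A_S^{-*}P_SC^*(Cy^j-z),&&0\le j\le J,\\
b^j&:=\med_j\,P_S\mathcal B_\theta\pi(p^j),&&0\le j<J,\\
y^{j+1}&:=(1-\omega)y^j+\omega A_S^{-1}(b^j+P_Sf),&&0\le j<J.
\end{align*}
Write $\hat\xi_S=(\hat y_S,\hat p_S):=(y^J,p^J)$ and $\hat u_S:=\pi(\hat p_S)$.
\item Compute
\begin{align*}
\eta_u&:=\med_J\,\|\hat u_Z-\hat u_N\|_{(2)},\\
\eta_y&:=\med_J\,\big|\hat y_Z-\hat y_N+G(\mathcal B_\theta\hat u_Z+f-A\hat y_Z)\big|_{\rm sk},\\
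\eta_p&:=\|\hat p_Z-\hat p_N+G^*R_p(\hat\xi_Z)\|.
\end{align*}
\item Return $\hat\xi_N$ and $\Delta_N(\mu):=\eta_u+\eta_y+\eta_p$.
\end{enumerate}
\end{algorithm}

The distance of the output from the exact reduced solution at $\mu$ is denoted by
\[
\hat E_N(\mu):=\|\hat u_N-u_N\|+\|\hat y_N-y_N\|+\|\hat p_N-p_N\|.
\]
The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Let $\varepsilon\in(0,1)$ and $\tau\in(0,\frac12]$. Let the subspace $W\subset U$ and the integer $m\ge\max\{N,\dim W\}$ satisfy
\begin{equation}\label{hyp}
\gamma_m\dist(u(\mu),W)\le E_N(\mu)+\tau\qquad\forall\,\mu\in\mathcal P.
\end{equation}
Then $\lambda$ and $L$ can be chosen so that, with probability at least $1-\varepsilon\tau$, the offline stage produces a table for which Algorithm~\ref{alg:online} satisfies
\begin{equation}\label{main}
|\Delta_N(\mu)-E_N(\mu)|+\hat E_N(\mu)\le\varepsilon\,\big(E_N(\mu)+\tau\big)\qquad\text{for all }\mu\in\mathcal P.
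\end{equation}
The online cost is at most $c_\varepsilon\big(N^3+Nm\log^3(m/\tau)\big)$. The table has at most $c_\varepsilon Nm\log^3(m/\tau)$ entries, and $c_\varepsilon\log(m/\tau)$ bits per entry suffice.
\end{theorem}

\begin{proof}
We proceed in six steps. The constants $c$ do not depend on $\lambda$. We require $\lambda\le\min\{\varepsilon,\beta/\Lambda\}$, so that the rounded vector $\theta$ lies in $\mathcal T$.

\textit{(I) Fixing the samples:} Let $\chi_1,\dots,\chi_L$ be independent copies of a real random variable $\chi$, and let $t\in\mathbb R$. By Markov's inequality, $|\chi_i-t|>2(\Ex|\chi-t|^2)^{1/2}$ has probability at most $1/4$. Hoeffding's inequality then shows that
\begin{equation}\label{median}
|\med(\chi_1,\dots,\chi_L)-t|^2\le4\,\Ex|\chi-t|^2
\end{equation}
fails with probability at most $e^{-L/8}$.

For a fixed grid point $\theta\in\mathcal T$, the vectors to which batch $j$ is applied depend only on the earlier batches. We may therefore use \eqref{median} conditionally on those batches. We do so for the coordinates of $b^j$, for $\eta_u$ and for $\eta_y$. The respective values of $t$ are the coordinates of $P_SB\pi(p^j)$, the number $\|\hat u_Z-\hat u_N\|$, and the norm of
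\[
v_y:=\hat y_Z-\hat y_N+GR_y(\hat\xi_Z).
\]
There are at most $c_\lambda\tau^{-Q}$ grid points, each with at most $2J\dim Z+2$ scalar medians. Hence, for some $L\le c_\lambda\log(m/\tau)$, all these inequalities hold simultaneously with probability at least $1-\lambda\tau$. We fix such samples. Below, $\Ex$ is the expectation over one fresh sample.

\textit{(II) Estimating the effect of rounding:} Fix $\mu\in\mathcal P$ and put $\mathcal E:=E_N(\mu)+\tau$. By Lemma~\ref{lem:stab}, the passage from $\Theta(\mu)$ to $\theta$ changes the full and the reduced solutions by at most $c\lambda\tau$. From now on all solutions are taken at $\theta$. For $S\in\{Y_N,Z\}$, estimates \eqref{cea} and \eqref{hyp}, together with $W\subset V$ and $\gamma_m\le1$, give
\begin{equation}\label{local}
\begin{gathered}
\|u-u_S\|+\|\xi-\xi_S\|\le c\,\mathcal E,\\
\gamma_m\dist(u',V)\le\|u'-u_S\|+c\,\mathcal E\qquad\forall\,u'\in U.
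\end{gathered}
\end{equation}

\textit{(III) Showing that the exact iteration contracts:} Let $F:S\to S$ be the map $y^j\mapsto y^{j+1}$ with $b^j$ replaced by $P_SB\pi(p^j)$. Then $F(y_S)=y_S$. Put $T:=CA_S^{-1}P_SB$, so that $\|T\|\le t_0:=\Lambda^2/\beta$. Consider two arguments of $F$. Let $v$ be their difference, $g$ the difference of the associated controls, and $v^+$ the difference of their images. Then
\[
v^+=(1-\omega)v+\omega A_S^{-1}P_SBg,\qquad\alpha\|g\|^2\le-(Tg,Cv),
\]
where the inequality is \eqref{firm}. Since $(1-\omega)\alpha=\omega t_0^2$, we obtain
\[
\|Cv^+\|^2\le(1-\omega)^2\|Cv\|^2-\omega\big(2(1-\omega)\alpha-\omega t_0^2\big)\|g\|^2\le(1-\omega)^2\|Cv\|^2.
\]
Moreover $\|g\|\le t_0\|Cv\|/\alpha$, and hence $\|v^+\|\le(1-\omega)\|v\|+\omega t_1\|Cv\|$ with $t_1:=\Lambda t_0/(\alpha\beta)$. In the equivalent norm $\|v\|_*:=\|v\|+2t_1\|Cv\|$ the two bounds yield
\[
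\|v^+\|_*\le(1-\omega/2)\|v\|_*.
\]

\textit{(IV) Estimating the error of the iteration:} We sum \eqref{median} over the coordinates and use \eqref{sampleB} and \eqref{local}. This gives
\[
\|b^j-P_SB\pi(p^j)\|\le2\lambda\gamma_m\dist(\pi(p^j),V)\le c\lambda\big(\|y^j-y_S\|_*+\mathcal E\big).
\]
For $\lambda\le1/c$ with a sufficiently large $c$, part (III) now implies
\begin{equation}\label{recursion}
\|y^{j+1}-y_S\|_*\le(1-\omega/4)\|y^j-y_S\|_*+c\lambda\mathcal E.
\end{equation}
In particular all iterates are bounded by $c$. Since $(1-\omega/4)^J\le\lambda\tau$, we arrive at
\begin{equation}\label{solver}
\|\hat u_S-u_S\|+\|\hat\xi_S-\xi_S\|\le c\lambda\mathcal E\qquad\text{for }S\in\{Y_N,Z\}.
\end{equation}

\textit{(V) Estimating $|\Delta_N-E_N|$:} Put $v_u:=\hat u_Z-\hat u_N$ and $v_p:=\hat p_Z-\hat p_N+G^*R_p(\hat\xi_Z)$. Lemma~\ref{lem:enrich}, \eqref{solver} and the Lipschitz continuity of the residuals give
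\begin{equation}\label{vectors}
\|v_u-(u-u_N)\|+\|v_y-(y-y_N)\|+\|v_p-(p-p_N)\|\le c\lambda\mathcal E.
\end{equation}
By definition, $\eta_p=\|v_p\|$.

Since $\Pi$ acts pointwise, we have $|v_u|\le|v|$ a.e.\ for $v:=B^*(\hat p_Z-\hat p_N)/\alpha\in V$. Here $\|v\|\le c\mathcal E$ by \eqref{local} and \eqref{solver}. So \eqref{sampleU} and \eqref{median} yield $|\eta_u-\|v_u\||\le c\lambda\mathcal E$.

The vector in the definition of $\eta_y$ is $\tilde v:=v_y+G(\mathcal B_\theta-B)\hat u_Z$. It lies in $Y'$ and does not depend on the signs. By \eqref{sampleB}, \eqref{local} and \eqref{solver} we have $\Ex\|\tilde v-v_y\|^2\le c\lambda^2\mathcal E^2$, and $\|v_y\|\le c\mathcal E$ by \eqref{vectors}. With \eqref{sketch} it follows that
\[
\Ex\big(|\tilde v|_{\rm sk}-\|v_y\|\big)^2\le2\lambda^2\,\Ex\|\tilde v\|^2+2\,\Ex\|\tilde v-v_y\|^2\le c\lambda^2\mathcal E^2.
\]
Hence $|\eta_y-\|v_y\||\le c\lambda\mathcal E$ by \eqref{median}.

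Together with \eqref{solver}, \eqref{vectors} and part (II), this bounds the left-hand side of \eqref{main} by $c\lambda\mathcal E$. We choose $\lambda=\varepsilon/c$ with $c$ large enough.

\textit{(VI) Counting operations and bits:} The reduced operators and vectors are affine in $\theta$. They take $c_\lambda N^2$ entries, and the factorizations cost $c_\lambda N^3$. The vector $v_p$ is a combination of $c_\lambda N$ fixed vectors. We store their coordinates in an orthonormal basis of their span, so that $\eta_p$ costs $c_\lambda N^2$.

For each sample we store the values of $B_q^*\phi_i$, $u_a$ and $u_b$ at the points $x_j$, multiplied by $\rho(x_j)^{-1/2}$. The projection formula commutes with this scaling. Thus each scaled point value of a control $\pi(p')$, $p'\in Z$, costs $c_\lambda N$. With $\bar\ell_{qj}:=\rho(x_j)^{1/2}\ell_{qj}$, we also store the products $(\bar\ell_{qj},\phi_i)$, and the products of the sign vectors with $\phi_i$, $G^{(\iota)}\bar\ell_{qj}$, $G^{(\iota)}f_q$ and $G^{(\iota)}A_q\phi_i$. One sample then takes $c_\lambda MN$ entries and operations, and medians are found in linear time. As $(J+1)LM\le c_\lambda m\log^3(m/\tau)$ and $N\le m$, the stated counts follow.

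It remains to bound the precision. By \eqref{density}, the scaled values of $v\in V$ are at most $\sqrt{2n}\|v\|$ in modulus. Since $u_a\le\Pi0\le u_b$ with $\Pi0\in V$, and since the iterates are bounded, the scaled bounds can be cut off at $\pm c\sqrt n$ without effect. For a data vector $u$ whose scaled values are at most one in modulus, \eqref{event} and \eqref{density} give $\|\mathcal Lu\|\le\sqrt2$ and $\|\mathcal Lu\|_{(2)}\le2\sqrt n$. Also $\sum_{i\le k}\|B_q^*e_i\|_{(2)}^2\le2H$. Hence $\|\bar\ell_{qj}\|\le c_\lambda m$. Finally, $\|g_i\|^2=\dim Y'\le c_\lambda M$.

All entries are therefore bounded by $c_\lambda m^c$. Medians and the projection formula are Lipschitz continuous, and the reduced matrices are uniformly coercive. So a single iteration, or the evaluation of $p^J$, $\eta_u$, $\eta_y$ or $\eta_p$, depends for bounded input on small changes of the entries with Lipschitz constant $c_\lambda m^c$. Rounding the entries to $c_\lambda\log(m/\tau)$ bits changes each such step by at most $\lambda\tau$. This is absorbed in \eqref{recursion}, \eqref{solver} and part (V). Part (I) is not affected, since the input of a batch still depends only on the earlier batches.
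\end{proof}

The absolute tolerance can be removed by decreasing it online. Let $m(\tau)$ be the least integer $m\ge N$ with $\gamma_md_m(\mathcal U)<\tau$. It exists because $\mathcal U$ is bounded, and \eqref{hyp} holds with $m=m(\tau)$ for a suitable $W$.

\begin{corollary}\label{cor:main}
Assume (A1)--(A3) and let $\varepsilon\in(0,1)$. For $\tau=2^{-1},2^{-2},\dots$ take tables for which \eqref{main} holds with $\varepsilon/3$ and $m=m(\tau)$. Given $\mu\in\mathcal P$, run Algorithm~\ref{alg:online} for these tolerances in turn, until $\Delta_N(\mu)\ge\tau$. Every unsuccessful run certifies $E_N(\mu)<2\tau$. If $E_N(\mu)>0$, the loop stops and its output satisfies
\[
(1-\varepsilon)\Delta_N(\mu)\le E_N(\mu)\le(1+\varepsilon)\Delta_N(\mu),\qquad\hat E_N(\mu)\le\varepsilon E_N(\mu).
\]
With $\tau_*:=\min\{E_N(\mu)/4,1/2\}$ and $m_*:=m(\tau_*)$, the total cost is at most
\[
c_\varepsilon\big(N^3+Nm_*\log^3(m_*/\tau_*)\big)\log(1/\tau_*).
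\]
\end{corollary}

\begin{proof}
If $\Delta_N<\tau$, then \eqref{main} gives $\frac23E_N\le\Delta_N+\frac13\tau<\frac43\tau$, that is $E_N<2\tau$. So the loop stops at the latest at the first tolerance $\tau\le E_N/2$. This tolerance is at least $\tau_*$, which gives the cost. At termination,
\[
|\Delta_N-E_N|+\hat E_N\le\tfrac\varepsilon3(E_N+\Delta_N).
\]
Hence both $E_N/\Delta_N$ and $\Delta_N/E_N$ are at most $(3+\varepsilon)/(3-\varepsilon)\le1+\varepsilon$, and the assertions follow.
\end{proof}

\begin{remark}\label{rem:size}
If $d_n(\mathcal U)=O(n^{-s})$ with $s\ge0$, then $m(\tau)=O(N+\tau^{-1/(s+\min\{r,1/2\})})$, with an additional logarithmic factor for $r=1/2$. If the widths decay exponentially, then $m(\tau)=O(N+\log(1/\tau))$. The choice $W=\{0\}$ corresponds to $s=0$ and requires no knowledge of $\mathcal U$. If $\Theta$ is H\"older continuous with exponent $q_0$, then Lemma~\ref{lem:stab} and a covering of $\mathcal P$ give $s=q_0/n_{\mathcal P}$.
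\end{remark}

\begin{remark}
The hypotheses can be checked offline without solving $(\mathbb P)$. Since $\gamma_m\le1$, condition \eqref{hyp} follows from $\gamma_m\dist(u_N(\mu),W)\le\tau$. By Lipschitz continuity it suffices to verify this with $\tau/2$ on a finite net of $\Theta(\mathcal P)$. The success of the random draw can be checked as well, because the proof uses only finitely many bounds on the deviations of medians from computable values.
\end{remark}

\begin{remark}
The box structure enters the proof only through $\eta_u$ and part (VI). Let $U_{ad}\subset L^2(D,\nu)$ be any closed convex set with $\|\Pi0\|\le\Lambda$, and suppose that the online stage may request point values of $\pi(p')$. Then $c_\varepsilon m\log^3(m/\tau)$ requests determine $\|y-y_N\|+\|p-p_N\|$ up to $\varepsilon(E_N+\tau)$. This quantity lies between $E_N/(1+\Lambda/\alpha)$ and $E_N$.
\end{remark}

\section{A lower bound for the online storage}

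Without control constraints, the residual norms can be evaluated from $O(Q^2N^2)$ stored numbers at any error level. We show that constraints change this, and that the relation between $m$ and $\tau$ in \eqref{hyp} is sharp. The proof encodes bits by points in convex position, a device known from lower bounds for coresets \cite{MSSW}. In this section constants depend only on $d$, unless a subscript indicates otherwise.

\begin{theorem}\label{thm:lower}
Let $\Omega=(0,1)^d$ with $d\in\{1,2,3\}$, and let $\mathcal P$ be the closed unit ball of $\mathbb R^{d+1}$. There are $c_0,c_1,c_2,m_0>0$ with the following property. For $m\ge m_0$ and $0<\delta\le\delta_m:=c_0m^{-1/2-2/d}$ there is a family of distributed control problems with linear finite elements, indexed by the sets $\mathcal I\subset\{1,\dots,m\}$. They differ only in the measurable bound $u_b$, and they satisfy (A1)--(A3) with $r=1/d$ and constants depending only on $d$. They share a space $Y_N$ spanned by the snapshots at $N=d+1$ parameters, a space $W$ with $\dim W\le d+1$, and parameters $\mu_1,\dots,\mu_m$, such that
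\begin{itemize}
\item[(a)] $\dist(u(\mu),W)\le c_1\delta_m$ for all $\mu\in\mathcal P$, and $\dist(u(\mu_j),W)\le c_1\delta$ for all $j$;
\item[(b)] $E_N(\mu_j)=0$ for $j\notin\mathcal I$, and $E_N(\mu_j)\ge c_2\gamma_m\delta$ for $j\in\mathcal I$.
\end{itemize}
Let $\Gamma\ge1$ and $0\le\tau<c_2\gamma_m\delta/(\Gamma^2+1)$. Suppose that one procedure computes from $\mu$ and a problem dependent binary table a number $\Delta(\mu)$, and that for every problem of the family
\begin{equation}\label{anyest}
\Gamma^{-1}\Delta(\mu_j)-\tau\le E_N(\mu_j)\le\Gamma\Delta(\mu_j)+\tau,\qquad j=1,\dots,m.
\end{equation}
Then one of the tables has at least $m$ bits.
\end{theorem}

\begin{proof}
\textit{(I) Constructing the unconstrained solutions:} Let $Y\subset H^1(\Omega)$ be the space of linear finite elements on a uniform mesh of width $h$, with the $H^1$ inner product. We take $\Omega_0=\Omega$, $U=L^2(\Omega)$, $\alpha=1$, $z=0$, $a=(\cdot,\cdot)_Y$ and $b=(\cdot,\cdot)_{L^2}$. Then $A=I$, and $B^*=C$ is the inclusion of $Y$ in $L^2(\Omega)$. Put
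\[
\Phi(x):=2(\cos\pi x_1,\dots,\cos\pi x_d,\cos2\pi x_1).
\]
Each component satisfies $(\Phi_q,v)_{H^1}=\lambda_q(\Phi_q,v)_{L^2}$ on $H^1(\Omega)$, with $\lambda_q\in\{1+\pi^2,1+4\pi^2\}$. With the $H^1$-projection $P_Y$ we define
\[
y_q:=-\lambda_qP_Y\Phi_q,\qquad p_q:=By_q,\qquad\Phi^h:=-(p_1,\dots,p_{d+1}).
\]
Since $-p_q=P_Y\Phi_q+\lambda_qB(P_Y\Phi_q-\Phi_q)$, we have $\Phi^h\to\Phi$ in $H^1$ as $h\to0$.

Let $Y_N$ be spanned by all $y_q$ and $p_q$, and $W$ by all $p_q$. Testing with $1\in Y$ shows that $P_Y$ and $B$ preserve integrals, so all elements of $Y_N$ have mean zero. Let $\xi^0=(y^0,p^0)$ be the linear function of $\mu$ which maps the $q$-th unit vector to $(y_q,p_q)$. Put $f:=y^0+Bp^0$ and $u^0:=-p^0=\mu\cdot\Phi^h\in W$. For any choice of the bounds,
\begin{equation}\label{res0}
R_y(\xi^0)=B(\Pi u^0-u^0),\qquad R_p(\xi^0)=0.
\end{equation}
In particular, $\xi=\xi_N=\xi^0$ whenever $u^0$ is admissible.

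\textit{(II) Choosing the parameters and the mesh:} On the cube $[\frac25,\frac35]^d$ we have $|\Phi_{d+1}|\ge1$, and the map $\Phi/|\Phi|$ has a Lipschitz inverse. Indeed, it determines the ratios $\Phi_i/\Phi_{d+1}=t_i/(2t_1^2-1)$, where $t_i=\cos\pi x_i$. The derivative of $t/(2t^2-1)$ is at most $-1$ on the relevant interval. So we recover $t_1$, then all $t_i$, and then $x$ by Lipschitz maps.

Hence there are points $x^1,\dots,x^{2m}$ in this cube and a number $\zeta=c_3m^{-1/d}$ such that the vectors $\mu_j:=\Phi(x^j)/|\Phi(x^j)|$ have mutual distances at least $6\zeta$. For a small constant $c_4$, the balls $D_j$ of radius $R:=c_4\zeta$ around $x^j$ are disjoint subsets of $\Omega$, and $|\Phi-\Phi(x^j)|\le\zeta/2$ on $D_j$. Their indicator functions satisfy
\[
\|1_{D_j}\|_{H^1(\Omega)^*}\ge c^{-1}m^{-1/2}\gamma_m.
\]
To see this, test with $1$ if $d=1$, with $\min\{\log(1/R),\log_+(1/|x-x^j|)\}$ if $d=2$, and with $(2-|x-x^j|/R)_+$ if $d=3$. The resulting quotients are of order $R$, $R^2\sqrt{\log(1/R)}$ and $R^{5/2}$, respectively.

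Put $S_j:=\{x\in D_j:|\Phi^h(x)-\Phi(x)|\le\zeta/2\}$. As $h\to0$, we have $1_{S_j}\to1_{D_j}$ in $L^2$ and $\|B1_{S_j}\|_Y\to\|1_{D_j}\|_{H^1(\Omega)^*}$. We fix $h$ so small that, for all $j$,
\begin{equation}\label{large}
|S_j|\ge|D_j|/2,\qquad\|B1_{S_j}\|_Y\ge c^{-1}m^{-1/2}\gamma_m.
\end{equation}
For an orthonormal basis $(\phi_i)$ of $Y_N$, the Cauchy--Schwarz inequality gives
\[
\sum_{j=1}^{2m}\|P_{Y_N}B1_{S_j}\|_Y^2=\sum_i\sum_{j=1}^{2m}\Big(\int_{S_j}\phi_i\Big)^2\le|D_1|\dim Y_N\le\frac cm.
\]
After renumbering we therefore have
\begin{equation}\label{small}
\|P_{Y_N}B1_{S_j}\|_Y\le c/m,\qquad j=1,\dots,m.
\end{equation}

\textit{(III) Defining the bounds and proving (a):} Put $c_0:=c_3^2$ and $\eta:=\delta\sqrt m\le\zeta^2$. Let $u_a:=-\infty$. Let $u_b:=\mu_j\cdot\Phi^h-\eta$ on $S_j$ for $j\in\mathcal I$, and $u_b:=+\infty$ elsewhere.

Let $\mu\in\mathcal P$, $j\in\mathcal I$ and $t:=|\mu-\mu_j|$. Then $1-\mu\cdot\mu_j\ge t^2/2$. On $S_j$ we have $|\Phi^h-\Phi(x^j)|\le\zeta$, and hence
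\[
u^0-u_b=(\mu-\mu_j)\cdot\Phi^h+\eta\le-t^2/2+\zeta t+\zeta^2.
\]
The right-hand side is at most $\frac32\zeta^2$, and it is negative for $t\ge3\zeta$. Thus $u^0$ violates the bound on at most one set $S_j$, and $\|\Pi u^0-u^0\|_{L^2}\le c\delta_m$. At $\mu=\mu_j$, the function $\Pi u^0-u^0$ equals $-\eta1_{S_j}$ if $j\in\mathcal I$, and it vanishes otherwise. Now \eqref{stab} and \eqref{res0} prove (a) and the first half of (b).

For large $m$, the control $u^0$ is admissible whenever $|\mu|\le1/2$. Hence $\Pi0=0$, and $Y_N$ is spanned by the snapshots at the $d+1$ halved unit vectors. Assumptions (A1)--(A3) hold with $\Theta(\mu)=(1,\mu)/\sqrt2$.

\textit{(IV) Bounding the error from below:} Let $\mu=\mu_j$ with $j\in\mathcal I$. By \eqref{stab}, \eqref{res0} and \eqref{small}, we have $\|\xi_N-\xi^0\|\le c\eta/m$. If $d\ge2$, then $\sqrt m\,\gamma_m\to\infty$. For large $m$, estimate \eqref{large} therefore gives
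\[
\|R_y(\xi_N)\|_Y\ge\eta\|B1_{S_j}\|_Y-c\eta/m\ge c^{-1}\gamma_m\delta.
\]
If $d=1$, we test with the constant $1$. The functions $f$, $y_N$ and $p_N$ have mean zero, so that for large $m$
\begin{align*}
-(R_y(\xi_N),1)_Y&=-\int_\Omega(u_N+p_N)=\int_\Omega(-p_N-u_b)_+\\
&\ge\eta|S_j|-|S_j|^{1/2}\|p_N-p^0\|_{L^2}\ge c^{-1}\eta/m\ge c^{-1}\gamma_m\delta.
\end{align*}
Since $\|R_y(\xi_N)\|_Y\le cE_N(\mu_j)$, the proof of (b) is complete.

\textit{(V) Counting the tables:} By (b) and \eqref{anyest}, we have $\Delta(\mu_j)>\Gamma\tau$ if and only if $j\in\mathcal I$. So the $2^m$ problems need different tables. There are only $2^m-1$ binary strings with fewer than $m$ bits.
\end{proof}

\begin{remark}
Fix $\Gamma>1$ and take $\delta=\delta_m$ and $\tau=c_2\gamma_m\delta/(2\Gamma^2+2)$. By (a), condition \eqref{hyp} holds with $c_\Gamma m$ in place of $m$. Theorem~\ref{thm:main} thus achieves \eqref{anyest} on all of $\mathcal P$ with $c_\Gamma m\log^4m$ bits, while $m$ bits are necessary.

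For $s\ge\frac12+\frac2d$ take instead $\delta=c_0m^{-s}$, and restrict $\mathcal P$ to the $\mu_j$ and the snapshot parameters. Then $d_n(\mathcal U)\le c_1\delta$ for $n>d$, and $d_n(\mathcal U)=0$ for $n>m+d$. Hence $d_n(\mathcal U)\le c_sn^{-s}$ for all $n$. In this class of problems, the worst case storage for $N=d+1$ is therefore of order $\tau^{-1/(s+\min\{1/2,1/d\})}$, up to logarithms. The lower bound concerns the storage, and not the number of operations.
\end{remark}

\section{Convergence analysis}

We finally use the online estimator in Algorithm~\ref{alg:greedy}. In addition to (A1)--(A3) we suppose that
\begin{equation}\label{widths}
d_n(\mathcal U)\le c_{\mathcal U}\,n^{-s}\qquad\forall\,n\ge1
\end{equation}
for some $s\ge0$ and $c_{\mathcal U}>0$, and we put $t:=s+r$. In this section $c$ may also depend on $s$ and $c_{\mathcal U}$. We first bound the widths of $\mathcal M:=\{y(\mu),p(\mu):\mu\in\mathcal P\}\subset Y$ by a dyadic decomposition, compare \cite{CD}.

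\begin{lemma}\label{lem:widths}
Under (A1)--(A3) and \eqref{widths} we have $d_n(\mathcal M)\le cn^{-t}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
\textit{(I) Approximating the right-hand sides:} Let $W_n$ be a space of dimension at most $n$ which approximates $\mathcal U$ within $2c_{\mathcal U}n^{-s}$. By \eqref{tail}, the space $X_n+\sum_q(B_qW_n+\spn\{f_q\})$ approximates $Bu+f$ within $cn^{-t}$ for every $\mu$. Its dimension is at most $cn$. So the bounded set $\mathcal F$ of these right-hand sides satisfies $d_n(\mathcal F)\le cn^{-t}$.

\textit{(II) Applying the inverse:} Choose spaces $F_j$ with $\dim F_j\le2^j$ which approximate $\mathcal F$ within $c2^{-jt}$, and put $F_{-1}:=\{0\}$. For $g\in\mathcal F$, the vectors $g_j:=(P_{F_j}-P_{F_{j-1}})g$ satisfy $\|g_j\|\le c2^{-jt}$. Fix $k\ge0$. By \eqref{neumann} there are $n_j\le c(k-j+1)$ with $\|A^{-1}-G_{n_j}\|\le2^{-(k-j)(t+1)}$ on $\mathcal T$, for $0\le j\le k$. Then
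\[
\Big\|A^{-1}g-\sum_{j=0}^kG_{n_j}g_j\Big\|\le c2^{-kt}+c\sum_{j=0}^k2^{-(k-j)(t+1)}2^{-jt}\le c2^{-kt}.
\]
For all $\theta$ and $g$, the sum on the left lies in one fixed space of dimension at most $c\sum_{j\le k}2^j(k-j+1)^Q\le c2^k$. This proves the bound for the states. The functions $C^*(Cy-z)$ then obey the same bound. Repeating the argument with $A^{-*}$ and $G_n^*$ covers the adjoint states.
\end{proof}

\begin{theorem}\label{thm:conv}
Assume (A1)--(A3) and \eqref{widths}. Run Algorithm~\ref{alg:greedy} with estimators satisfying \eqref{main} for $\varepsilon=\frac13$ and $\tau=\tau_N:=\frac12N^{-t}$. Then
\[
\sup_{\mu\in\mathcal P}\big(E_N(\mu)+\hat E_N(\mu)\big)\le c\,\big(N^{-s-r}+h_{\rm train}\big),
\]
where $h_{\rm train}:=\sup_{\mu\in\mathcal P}\min_{\mu'\in S_{\rm train}}|\Theta(\mu)-\Theta(\mu')|$. If $r\le\frac12$, such estimators are provided by Algorithm~\ref{alg:online} at an online cost of at most $cN^3$.
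\end{theorem}

\begin{proof}
We adapt the determinant argument of DeVore, Petrova and Wojtaszczyk \cite{DPW}, see also \cite{BCDDPW}. Let $\sigma_N$ be the largest distance from $Y_N$ of a state or adjoint state with $\mu\in S_{\rm train}$. This sequence is bounded and non-increasing, and \eqref{cea} gives $\sigma_N\le\max_{S_{\rm train}}E_N\le c\sigma_N$.

By \eqref{main} and the choice of $\mu^{N+1}$, we have $E_N(\mu^{N+1})\ge\frac12(\sigma_N-\tau_N)$. By \eqref{cea}, one of the two new snapshots, which we call $v_N$, therefore satisfies
\[
\dist(v_N,Y_N)\ge c^{-1}(\sigma_N-\tau_N)_+.
\]
Fix $n\ge1$ and let $\mathcal G$ be the Gram matrix of the $2n$ vectors $(I-P_{Y_{2n}})v_i$, $2n\le i<4n$. The distance of the vector with index $i$ from the span of its predecessors is at least $\dist(v_i,Y_i)$. The trace of $\mathcal G$ is at most $2n\sigma_{2n}^2$. By the Eckart--Young theorem, its $n$ smallest eigenvalues sum to at most $2n\,d_n(\mathcal M)^2$. We apply the inequality of arithmetic and geometric means to the two halves of the spectrum and obtain
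\[
\big(c^{-1}(\sigma_{4n}-\tau_{2n})_+\big)^{4n}\le\det\mathcal G\le\big(2\sigma_{2n}^2\big)^n\big(2d_n(\mathcal M)^2\big)^n.
\]
With Lemma~\ref{lem:widths} this gives $\sigma_{4n}\le\tau_{2n}+c(\sigma_{2n}n^{-t})^{1/2}$. The numbers $a_k:=2^{kt}\sigma_{2^k}$ thus satisfy $a_{k+1}\le c(1+\sqrt{a_k})$ for $k\ge1$, so they are bounded. By monotonicity, $\sigma_N\le cN^{-t}$. The Lipschitz continuity in Lemma~\ref{lem:stab} extends the bound for $E_N$ to $\mathcal P$, and \eqref{main} covers $\hat E_N$.

For $r\le\frac12$, assumption \eqref{widths} gives $m(\tau_N)\le cN\log(2N)$. The cost in Theorem~\ref{thm:main} is then at most $c(N^3+N^2\log^4(2N))\le cN^3$.
\end{proof}

\begin{example}[Thermal block]
The first example of \cite{AH} has $d=2$, a distributed control with a lower bound, and one diffusion parameter which enters affinely. After normalization, (A1)--(A3) hold with $r=\frac12$, and Remark~\ref{rem:size} gives \eqref{widths} with $s=1$. For a sufficiently fine training set we obtain a certified total error $O(N^{-3/2})$ with $O(N^3)$ online operations, uniformly in the mesh. For comparison, \cite[Theorem~5.7]{AH} bounds the control error by $ch_N^{1/2}$, where the fill distance $h_N$ of the selected parameters is assumed to tend to zero. That bound is at best of order $N^{-1/2}$.
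\end{example}

\section{Conclusions}

Under (A1)--(A3), reduced basis variational discretization admits an offline-online decomposition with two-sided error bounds of any prescribed sharpness. The online cost is bounded independently of the finite element space. The online storage must in general grow as the tolerance decreases, and for the classes of distributed control problems in Section~5 our method attains the optimal growth up to logarithms. The dependence on $\alpha$ and on the conditioning of the state equation has moved from the effectivity into the constant $c_\varepsilon$ of the cost, which also grows rapidly with $Q$. We have not tested the method numerically, and a practical implementation will need sharper constants than those of our proofs.

\begin{thebibliography}{99}\small

\bibitem{AH} A.~Ahmad Ali and M.~Hinze. Reduced basis methods -- an application to variational discretization of parametrized elliptic optimal control problems. arXiv:1808.05687, 2018.

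\bibitem{AMS} N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. System Sci.} 58, 1999.

\bibitem{BC} M.~Bachmayr and A.~Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. \emph{Math. Comp.} 86, 2017.

\bibitem{BKGV} E.~Bader, M.~K\"archer, M.~A. Grepl, and K.~Veroy. Certified reduced basis methods for parametrized distributed elliptic optimal control problems with control constraints. \emph{SIAM J. Sci. Comput.} 38, 2016.

\bibitem{BN} O.~Balabanov and A.~Nouy. Randomized linear algebra for model reduction. Part I: Galerkin methods and error estimation. \emph{Adv. Comput. Math.} 45, 2019.

\bibitem{BMNP} M.~Barrault, Y.~Maday, N.~C. Nguyen, and A.~T. Patera. An `empirical interpolation' method: application to efficient reduced-basis discretization of partial differential equations. \emph{C. R. Math. Acad. Sci. Paris} 339, 2004.

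\bibitem{BCDDPW} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. \emph{SIAM J. Math. Anal.} 43, 2011.

\bibitem{CD} A.~Cohen and R.~DeVore. Kolmogorov widths under holomorphic mappings. \emph{IMA J. Numer. Anal.} 36, 2016.

\bibitem{CM} A.~Cohen and G.~Migliorati. Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.} 3, 2017.

\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37, 2013.

\bibitem{GKVW1} F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner. Quasi-best approximation in optimization with PDE constraints. arXiv:1904.07049, 2019.

\bibitem{GKVW2} F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner. A posteriori error analysis for optimization with PDE constraints. arXiv:2503.13170, 2025.

\bibitem{GY} W.~Gong and N.~Yan. Adaptive finite element method for elliptic optimal control problems: convergence and optimality. \emph{Numer. Math.} 135, 2017.

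\bibitem{HORU} S.~Hain, M.~Ohlberger, M.~Radic, and K.~Urban. A hierarchical a posteriori error estimator for the reduced basis method. \emph{Adv. Comput. Math.} 45, 2019.

\bibitem{Hi} M.~Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. \emph{Comput. Optim. Appl.} 30, 2005.

\bibitem{KRS} K.~Kohls, A.~R\"osch, and K.~G. Siebert. A posteriori error analysis of optimal control problems with control constraints. \emph{SIAM J. Control Optim.} 52, 2014.

\bibitem{MN} G.~Migliorati and F.~Nobile. Stable high-order randomized cubature formulae in arbitrary dimension. arXiv:1812.07761, 2018.

\bibitem{MSSW} A.~Munteanu, C.~Schwiegelshohn, C.~Sohler, and D.~P. Woodruff. On coresets for logistic regression. \emph{Adv. Neural Inf. Process. Syst.} 31, 2018.

\bibitem{Sc} A.~H. Schatz. An observation concerning Ritz--Galerkin methods with indefinite bilinear forms. \emph{Math. Comp.} 28, 1974.

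\bibitem{SZP} K.~Smetana, O.~Zahm, and A.~T. Patera. Randomized residual-based error estimators for parametrized equations. \emph{SIAM J. Sci. Comput.} 41, 2019.

\bibitem{Tr} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{YP} M.~Yano and A.~T. Patera. An LP empirical quadrature procedure for reduced basis treatment of parametrized nonlinear PDEs. \emph{Comput. Methods Appl. Mech. Engrg.} 344, 2019.

\end{thebibliography}
\end{document}
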